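# Nonconvergence of the Riemannian accelerated conditional gradient method near constant curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Riemannian accelerated conditional gradient method of Chen and Fukuda, whose analysis was left open. We show that, with diminishing step sizes, it can fail to converge. This happens with exact subproblem solutions, the exponential map and parallel transport, for a smooth objective that is strongly geodesically convex on a compact, geodesically convex feasible set. The example is four-dimensional, and its metric can be taken arbitrarily $C^\infty$-close to the Euclidean, spherical or hyperbolic one. Two results for smooth geodesically convex problems show the limits of this failure. First, with parameters $2/(k+3)$, the method has rate $\mathcal O(1/k)$ if the curvature is a constant $\kappa$ and the feasible set has diameter $D$ with $|\kappa|D^2\le 1/14$. Second, for a class of diminishing schedules in which the ratio of averaging weight to step size has a limit in $(0,\infty]$, the method converges on all manifolds exactly when this limit is infinite.

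## 1 Introduction

The conditional gradient (CG) method [1] replaces projections by linear minimization over the feasible set, and has rate $\mathcal O(1/k)$ on smooth convex problems [2]. A common modification passes an average of past gradients to the subproblem. It appears in the primal-dual averaging [3], momentum-guided [4] and heavy-ball [5] variants. In Euclidean spaces, the momentum-guided method keeps the rate $\mathcal O(1/k)$, and improves it to $\tilde{\mathcal O}(1/k^2)$ for an active ball constraint [4, Theorems 2 and 3].

On Riemannian manifolds, Weber and Sra [6] proved the rate $\mathcal O(1/k)$ for the basic CG method. Chen and Fukuda [7] extended it to composite objectives and general retractions. They also proposed a Riemannian version of the momentum-guided method [7, Algorithm 3] and tested it on the sphere, leaving its convergence and rate open. One difficulty is that the objective of the Riemannian subproblem is not affine; see [8].

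The known negative results are of a different nature. Negative curvature obstructs acceleration on large domains [9, 10], but this limits rates and does not prevent convergence. The Euclidean CG iterates may oscillate, although the function values converge [11]. The closest examples are the cycles of the heavy-ball method [12, 13], from which we borrow the idea of a rotationally symmetric orbit. Such cycles were recently transferred to Euclidean heavy-ball CG [14]. They use constant parameters, whereas our step sizes are those for which the Euclidean method is known to converge.

In this paper, we show that the accelerated method with diminishing step sizes need not converge, even when the nonsmooth term is absent. In our four-dimensional example, every later iterate is worse than the initial point by a fixed amount, while the basic method has rate $\mathcal O(1/k)$. The metric is an arbitrarily small perturbation of one with constant curvature. In contrast, we prove the rate $\mathcal O(1/k)$ for the parameters $2/(k+3)$ on sets of small diameter when the curvature is exactly constant. We also determine which schedules, within the class of Assumption 2, give convergence on every manifold. The Armijo and adaptive step sizes are not considered.

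Section 2 fixes the notation, and Section 3 states the method. The example is constructed in Section 4. Section 5 contains the convergence results, and Section 6 lists some remaining questions.

## 2 Preliminaries

Let $\mathcal M$ be a complete Riemannian manifold, and write $\operatorname{Log}_x=\operatorname{Exp}_x^{-1}$. We consider
$$
\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal X, \tag{1}
$$
which is the composite problem of [7] with $g=0$.

**Assumption 1.** The set $\mathcal X$ is compact. Any two of its points are joined by a unique minimizing geodesic, which lies in $\mathcal X$, and $\operatorname{Log}$ is smooth near $\mathcal X\times\mathcal X$. The function $f$ is smooth on $\mathcal M$ and convex along these geodesics.

We denote a solution of (1) by $x^*$, and put $f^*=f(x^*)$ and $D=\operatorname{diam}(\mathcal X)$. An $\varepsilon$-minimizer of a function is a point whose value is within $\varepsilon$ of the minimum. We use the following standard fact.

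**Lemma 2.1.** Let $u_k,r_k\ge0$ and $s_k\in(0,1]$, with $\sum s_k=\infty$ and $\sum r_k<\infty$. If $u_{k+1}\le(1-s_k)u_k+o(s_k)+r_k$, then $u_k\to0$.

We also work with torsion-free connections on $\mathbb R^4$. The notation $\nabla\to\nabla^0$ means that the Christoffel symbols converge in $C^\infty$ on compact sets. Suppose that the exponential maps of $\nabla^0$ are diffeomorphisms, and fix a closed ball. By the implicit function theorem, every $\nabla$ close to $\nabla^0$ has a smooth inverse exponential map for pairs of points in this ball, vanishing on the diagonal. As $\nabla\to\nabla^0$, this map converges in $C^1$ to that of $\nabla^0$. The connecting geodesics and their velocities converge uniformly.

Applied to a function on $\mathbb R^3$, the symbol $\nabla$ is the ordinary gradient, and $\partial^2$ always denotes the coordinate Hessian. Finally, we fix a smooth convex function $\vartheta\colon\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$.

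## 3 Riemannian accelerated conditional gradient method

**Algorithm 1.**

**Step 0. Initialization.** Choose $x^0=p^0\in\mathcal X$, and set $\alpha_0=0$ and $k=0$.

**Step 1. Update the momentum.** Let $y^k=\operatorname{Exp}_{x^k}(\tau_k\operatorname{Log}_{x^k}p^k)$. If $k\ge1$, let $\alpha_k$ be the parallel transport of $\beta_k$ along the geodesic from $y^{k-1}$ to $y^k$. Set
$$
\beta_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\operatorname{grad}f(y^k).
$$

**Step 2. Solve the subproblem.** Choose
$$
p^{k+1}\in\arg\min_{u\in\mathcal X}\ \langle\beta_{k+1},\operatorname{Log}_{y^k}u\rangle .
$$

**Step 3. Update the iterate.** Set $x^{k+1}=\operatorname{Exp}_{x^k}(\lambda_k\operatorname{Log}_{x^k}p^{k+1})$, increase $k$, and go to Step 1.

**Assumption 2.** The parameters satisfy the following conditions.

1. $\lambda_k\in(0,1]$ is nonincreasing, $\lambda_1<1$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$.
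2. Either $\tau_k=0$ for all $k$, or $0<\tau_k\le\lambda_k$ for all $k$.
3. $\gamma_k\in(0,1]$ and $\gamma_k/\lambda_k\to\mu\in(0,\infty]$.

For $\lambda_k=\gamma_k=\tau_k=2/(k+3)$, this is [7, Algorithm 3] with the exponential map and parallel transport. The printed formula for $y^k$ in [7] applies the inverse retraction to a tangent vector. We read the point $p^k$ there, in agreement with [4].

The diminishing step size $\lambda_k=2/(k+2)$ of [7] is also covered. The momentum update in [7] has weights $1-\tau_k$ and $\lambda_k$, with $\tau_k=2/(k+3)$. Let $n_0=0$ and $n_{k+1}=(1-\tau_k)n_k+\lambda_k$, so that $n_k\to1$. Dividing $\beta_{k+1}$ by $n_{k+1}$ does not change Step 2, and gives Algorithm 1 with $\gamma_k=\lambda_k/n_{k+1}$. In both cases, $\mu=1$. The choice $\tau_k=0$ gives the Riemannian form of [5].

If we regard $\alpha_k$ and $\beta_k$ as covectors and replace $\operatorname{grad}f$ by $\mathrm df$, then Algorithm 1 uses the metric only through its connection. It therefore makes sense for other connections as well.

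## 4 An example of nonconvergence

In this section, we fix parameters satisfying Assumption 2 with $\mu<\infty$. We first construct a connection for which the method fails in a stable way, and then approximate it by Levi-Civita connections.

The idea is to make the subproblem favor two families of lines, which include the two rulings of a hyperboloid. The iterates alternate between these families and circle around the waist of the hyperboloid. Since the averaged gradient lags behind, moving on around the circle always looks like descent.

### 4.1 A model connection

Write $x=(z,\eta)\in\mathbb R^3\times\mathbb R$, where $z=(w,s)\in\mathbb C\times\mathbb R$. We call $z$ the horizontal part and $\eta$ the height. Covectors are written $\beta=(b,a)$, with $b=(b_w,b_s)$. A centered dot denotes the real inner product.

Given a smooth, compactly supported field $P\succeq0$ of quadratic forms on $\mathbb R^3$, let $\nabla^0$ be the torsion-free connection with geodesic equations
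$$
\ddot z=0,\qquad \ddot\eta=-P(z)[\dot z].
$$
Its exponential maps are diffeomorphisms, and
$$
\begin{gathered}
\operatorname{Log}^0_{(z,\eta)}(z',\eta')=\bigl(z'-z,\ \eta'-\eta+B(z,z')\bigr),\\
B(z,z')=\int_0^1(1-t)\,P\bigl(z+t(z'-z)\bigr)[z'-z]\,\mathrm dt\ \ge 0 .
\end{gathered}\tag{2}
$$
The Hessian of a function $c$ with respect to $\nabla^0$ is
$$
\operatorname{Hess}^0c=\partial^2c-(\partial_\eta c)\,P. \tag{3}
$$

To define $P$, choose $\omega>3$ such that
$$
\omega^2-\mu>3\sqrt{\mu^2+\omega^2}, \tag{4}
$$
and set
$$
q=\frac{\mu}{\mu+i\omega},\qquad R=\sqrt{\omega^2+2},\qquad
E(w)=i\omega w+n(w),\qquad n(w)=\frac{1-|w|^2}{1+|w|^2}\,w .
$$
We have $\|\mathrm Dn\|\le2$ and $|t/(1+i\omega t)|\le1/\omega$. Hence
$$
c\mapsto c+tE(c)=(1+i\omega t)\Bigl(c+\frac{t\,n(c)}{1+i\omega t}\Bigr)
$$
is a diffeomorphism of $\mathbb C$ for every real $t$. Consequently, for each sign, the lines
$$
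\{(c+tE(c),\ \pm t):t\in\mathbb R\},\qquad c\in\mathbb C,
$$
foliate $\mathbb R^3$. Let $\Phi_\pm(z)$ be the label $c$ of the line through $z$. The maps $\Phi_\pm$ are submersions, and they satisfy
$$
w=\Phi_\pm\pm sE(\Phi_\pm). \tag{5}
$$

For $|z|<R$, let $e_\pm(z)$ be the point where the half-line from $z$ in the direction $(E(\Phi_\pm(z)),\pm1)$ meets the sphere of radius $R$. It is a smooth function of $\Phi_\pm(z)$, and
$$
e_\pm=\bigl((1+i\omega)\Phi_\pm,\ \pm1\bigr)\qquad\text{whenever }|\Phi_\pm|=1. \tag{6}
$$

Take smooth functions $\chi_\pm\ge0$ that are positive exactly on $\{3<|z|<R+1,\ \pm s>-1/\omega\}$. Define
$$
P_0=\chi_+|\mathrm d\Phi_+|^2+\chi_-|\mathrm d\Phi_-|^2,\qquad P=\Lambda P_0,
$$
where $\Lambda\ge8$ will be chosen later. Accordingly, we write $B=\Lambda B_0$. All Christoffel symbols of $\nabla^0$ vanish where $|z|\le3$.

**Lemma 4.1.** For $z$ sufficiently close to the circle $\mathcal C=\{|w|=1,\ s=0\}$, the set
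$$
Z(z)=\{z':|z'|\le R,\ B_0(z,z')=0\}
$$
is the union of the ball $\{|z'|\le3\}$ and the two segments $[z,e_\pm(z)]$.

*Proof.* We may assume that $|z|<3$ and $|s|<1/\omega$. The ball is then contained in $Z(z)$.

If $z\in\mathcal C$, the points of $[z,e_+(z)]$ with norm at least $3$ have last coordinate at least $\sqrt{8/(\omega^2+1)}>2/\omega$. Hence $\chi_-$ vanishes on $[z,e_+(z)]$ for all $z$ near $\mathcal C$. Since $\Phi_+$ is constant on this segment, the segment lies in $Z(z)$. The other sign is symmetric.

Conversely, let $z'=(w',s')\in Z(z)$ with $|z'|>3$. By continuity, $P_0(z')[z'-z]=0$. If $s'\ge s$, then $\chi_+(z')>0$, so $\mathrm d\Phi_+(z')[z'-z]=0$. Thus $z'-z$ is a positive multiple of $(E(\Phi_+(z')),1)$, which gives $z'\in[z,e_+(z)]$. If $s'\le s$, the same argument gives $z'\in[z,e_-(z)]$. $\square$

### 4.2 A trapping region

For positive numbers $\rho_0,\dots,\rho_3$, let $\mathcal N_0$ be the set of pairs $(z,b)$ satisfying
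$$
|b_w-qw|^2\le\rho_0^2,\qquad \pm(|w|-1)\le\rho_1,\qquad \pm s\le\rho_2,\qquad \pm b_s\le\rho_3 .
$$
We say that a vector *points inward* at a point of such a set if every constraint that is active at the point has a negative derivative along the vector.

**Lemma 4.2.** The numbers $\rho_j\in(0,1/4)$ can be chosen so that the following holds. If $(z,b)\in\mathcal N_0$ and $e$ minimizes $b\cdot z'$ over $Z(z)$, then
$$
\dot z=e-z,\qquad \dot b=\mu\bigl((w,0)-b\bigr)
$$
points inward at $(z,b)$.

*Proof.* Consider first the reference states $z=(w,0)$, $b=(qw,0)$, with $|w|=1$. By (4) and (6),
$$
b\cdot e_\pm=\operatorname{Re}\bigl(\bar q(1+i\omega)\bigr)=\frac{\mu(\mu-\omega^2)}{\mu^2+\omega^2}<-3|b|. \tag{7}
$$
Define $Q(z,b)=b\cdot(e_+(z)-e_-(z))$. At a reference state, (5) gives $\partial_s\Phi_\pm=\mp i\omega w$, which is tangent to the unit circle. We may therefore differentiate (6), obtaining $\partial_se_\pm=\pm((\omega^2-i\omega)w,0)$ and
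$$
\partial_sQ=\frac{2\mu(\mu+1)\omega^2}{\mu^2+\omega^2}>0. \tag{8}
$$

Choose $\rho_0<1/4$ so small that Lemma 4.1 and the inequalities $b\cdot e_\pm<-3|b|$ and $\partial_sQ>0$ hold on the set obtained by taking all four radii equal to $\rho_0$. On this set, $e\in\{e_+,e_-\}$. Moreover, $e=e_-$ if $Q>0$, and $e=e_+$ if $Q<0$. We now choose the other radii in order.

Since $\mu(1-q)=i\omega q$, we have
$$
\dot b_w-q\dot w=-\mu(b_w-qw)+q(i\omega w-\dot w).
$$
On $\mathcal C$, both choices of $e$ give $\dot w=i\omega w$. Take $\rho_1\le\rho_0$ such that $|i\omega w-\dot w|<\mu\rho_0$ whenever $\bigl||w|-1\bigr|\le\rho_1$ and $|s|\le\rho_1$. As $|q|<1$, the first constraint has a negative derivative whenever it is active.

For $s=0$, the vector $\dot w$ is a positive multiple of $E(w)$, so $w\cdot\dot w$ has the sign of $1-|w|$. Take $\rho_2\le\rho_1$ such that this sign persists for $|w|=1\pm\rho_1$ and $|s|\le\rho_2$. This settles the second pair of constraints.

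By reflection symmetry, $Q=0$ when $s=b_s=0$. Since $\partial_sQ>0$, the function $Q$ has the sign of $s$ when $s=\pm\rho_2$ and $b_s=0$. By compactness, this persists for $|b_s|\le\rho_3$, for some $\rho_3\le\rho_2$. Hence $e=e_-$ and $\dot s<0$ at $s=\rho_2$, while $\dot s>0$ at $s=-\rho_2$.

Finally, $\dot b_s=-\mu b_s$ settles the last pair. $\square$

Next, define
$$
\varphi(z)=\frac{|z|^2}{\Lambda}+\Lambda\,\vartheta(|z|^2-R^2),\qquad
\psi(z)=\frac{|w|^2}{2}+\frac{s^2}{\Lambda}+K\vartheta(|z|^2-4).
$$
The Hessian of $\vartheta(|z|^2-4)$ is positive semidefinite, and is at least $2\vartheta'(5)I$ on the support of $P$. We can thus choose $K=K(\Lambda)$ such that
$$
\partial^2\psi-2P\succeq(2/\Lambda)I. \tag{9}
$$
For $|z|\le2$, we have $\nabla\psi(z)=(w,2s/\Lambda)$.

Let $\mathcal X_\infty=\{\eta\ge\varphi(z)\}$. By (2), the objective of the subproblem for $\nabla^0$, at the point $(z,\eta)$ and with covector $\beta=(b,a)$, is a constant plus
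$$
J(z';z,\beta)+a\bigl(\eta'-\varphi(z')\bigr),\quad\text{where}\quad
J(z';z,\beta)=b\cdot z'+a\bigl(\varphi(z')+B(z,z')\bigr). \tag{10}
$$
Set $\mathcal N=\{(z,b,a):(z,b)\in\mathcal N_0,\ \pm(a-1)\le1/2\}$. For $\xi=(z,\beta)\in\mathcal N$, define
$$
V(\xi,\pi)=\Bigl(\pi-z,\ \mu\bigl((\nabla\psi(z),1)-\beta\bigr)\Bigr).
$$

**Lemma 4.3.** There exist $\Lambda\ge8$ and $\varepsilon>0$ with the following property. If $\xi\in\mathcal N$, $\pi$ is an $\varepsilon$-minimizer of $J(\cdot\,;\xi)$, $|\tilde V-V(\xi,\pi)|\le\varepsilon$ and $0<\lambda\le\varepsilon$, then $\xi+\lambda\tilde V\in\mathcal N$.

*Proof.* We first show that, for large $\Lambda$, the vector $V(\xi,\pi)$ points inward for every $\xi\in\mathcal N$ and every exact minimizer $\pi$. This is clear for the constraints on $a$.

Suppose that it fails for one fixed constraint of $\mathcal N_0$, along sequences $\Lambda_j\to\infty$, $\xi_j\to\xi$ and $\pi_j$. Comparing $\pi_j$ with $e_\pm(z_j)$ gives
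$$
b_j\cdot\pi_j+a_j\Lambda_j\bigl[\vartheta(|\pi_j|^2-R^2)+B_0(z_j,\pi_j)\bigr]
\le\min_\pm\ b_j\cdot e_\pm(z_j)+2R^2/\Lambda_j .
$$
Since $\vartheta$ grows at least linearly, $\{\pi_j\}$ is bounded. Any accumulation point $\pi$ belongs to $Z(z)$ and satisfies $b\cdot\pi\le\min_\pm b\cdot e_\pm(z)$. Thus $\pi$ minimizes $b\cdot z'$ over $Z(z)$. In the limit, the constraint is active and has a nonnegative derivative, which contradicts Lemma 4.2.

Fix such a $\Lambda$. If no $\varepsilon$ works, there are counterexamples with $\varepsilon_j\to0$ and one fixed constraint $c\le0$ such that
$$
c(\xi_j)\le0<c(\xi_j+\lambda_j\tilde V_j).
$$
The function $J$ is coercive, uniformly over $\mathcal N$. Along a subsequence, therefore, $\xi_j\to\xi$, the points $\pi_j$ converge to an exact minimizer $\pi$, and $\tilde V_j\to V(\xi,\pi)$. Then $c(\xi)=0$, and the mean value theorem gives $\mathrm dc(\xi)[V(\xi,\pi)]\ge0$. This contradicts the first part. $\square$

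From now on, $\Lambda$ and $\varepsilon$ are fixed. The set $\mathcal N$ lies in the interior of
$$
\mathcal N'=\{|z|\le2,\ |b|\le3,\ 1/4\le a\le2\}.
$$
By coercivity, there is a closed ball $\mathcal S\subset\mathbb R^4$ whose interior contains all $1$-minimizers of (10) over $\mathcal X_\infty$, for all $(z,\beta)\in\mathcal N'$.

### 4.3 The problem and its iterates

The first steps of Algorithm 1 are too long for Lemma 4.3. We steer them into $\mathcal N$ by using the height as a clock.

Let $\bar z=(1,0)\in\mathcal C$. For $k\ge1$, put
$$
\Pi_k=\prod_{j=1}^{k-1}(1-\lambda_j),\qquad
\bar a_k=1-\prod_{j=1}^{k-1}(1-\gamma_j),\qquad
\bar v_k=\bigl(1-(1-\tau_k)(1-\lambda_0)\Pi_k\bigr)\bar z .
$$
Also put $t_1=\lambda_0+\tau_1(1-\lambda_0)$, and $t_k=(1-\tau_k)\lambda_0\Pi_k$ for $k\ge2$. By Assumption 2, $\Pi_k\to0$, $\bar a_k\to1$, and $\{t_k\}$ is positive and strictly decreasing.

Given an integer $m\ge2$, choose $\sigma\in(t_{m+1},t_m)$. Let $\zeta\colon\mathbb R\to\mathbb R^3$ be smooth, with compact support in $(\sigma,\infty)$, such that
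$$
\begin{gathered}
\nabla\psi(\bar v_k)+\zeta(t_k)=-\nabla\varphi(\bar z)\qquad(1\le k<m),\\
-(1-\gamma_m)\bar a_m\nabla\varphi(\bar z)+\gamma_m\bigl(\nabla\psi(\bar v_m)+\zeta(t_m)\bigr)=(q,0).
\end{gathered}\tag{11}
$$
Let $K'=2\sup\|P\|+1$ and $\eta_0=1/(2\Lambda)$. For a large number $H$, define
$$
\begin{aligned}
\mathcal X&=\{(z,\eta):\varphi(z)\le\eta\le H-K'|z-\bar z|^2\},\\
f(z,\eta)&=\eta+\psi(z)+\zeta(\eta/H)\cdot z+H^{-4/3}\eta^2+U(\eta),
\end{aligned}
$$
where $U(\eta)=(1+1/H)\,\vartheta(\eta_0-\eta)/\vartheta'(\eta_0)$.

For large $H$, the set $\mathcal X$ contains $\mathcal S\cap\mathcal X_\infty$ and the origin, and
$$
f(0)\le1/8,\qquad \mathrm df(0)=(0,-1/H). \tag{12}
$$
The function $U$ vanishes near every point of $\mathcal X$ with $|w|\ge3/4$.

The remaining choices are made in the following order: $m$ is large, then $H$ is large, and then $\nabla$ is close to $\nabla^0$. The next three lemmas are understood in this sense.

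**Lemma 4.4.** The $\nabla$-geodesics joining points of $\mathcal X$ stay in $\mathcal X$, and the $\nabla$-Hessian of $f$ is positive definite on $\mathcal X$.

*Proof.* Let $c_1=\varphi-\eta$ and $c_2=\eta+K'|z-\bar z|^2-H$. By (3), their $\nabla^0$-Hessians are the horizontal forms $\partial^2\varphi+P$ and $2K'I-P$, both positive definite on $\mathbb R^3$. Since $\partial_\eta c_j\ne0$, the functions $\exp(c_j)$ have positive definite $\nabla^0$-Hessians on $\mathbb R^4$. Thus $\mathcal X$ is convex for $\nabla^0$.

For $\nabla$ close to $\nabla^0$, these Hessians remain positive definite on a compact neighborhood of $\mathcal X$, and the connecting geodesics stay in that neighborhood. They therefore stay in $\mathcal X$.

On $\mathcal X$, we have $0\le\eta\le H$ and $|z|\le\sqrt{\Lambda H}$. Hence $\partial_\eta f\le2$ for large $H$. By (3) and (9), the horizontal block of $\operatorname{Hess}^0f$ is at least $(2/\Lambda)I$. The mixed block is $\mathcal O(H^{-1})$, and the last diagonal entry is at least $2H^{-4/3}-\mathcal O(H^{-3/2})$. The Schur complement is positive for large $H$. Positive definiteness on the compact set $\mathcal X$ persists for nearby connections. $\square$

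Write $x^k=(z^k,\eta^k)$, and let $v^k$ and $\pi^k$ be the horizontal parts of $y^k$ and $p^k$. Consider the conditions
$$
(z^k,\alpha_k)\in\mathcal N,\qquad p^k\in\mathcal S,\qquad \eta^k\le\sigma H. \tag{13}
$$

**Lemma 4.5.** For every $x^0\in\mathcal X$ sufficiently close to the origin, and every choice of minimizers in Step 2, the conditions (13) hold at $k=m+2$. Moreover, $f(x^k)>1$ for $1\le k\le m+2$.

*Proof.* First let $\nabla=\nabla^0$ and $x^0=0$. In this proof, limits are taken as $H\to\infty$ with $m$ fixed.

By (12), $p^1$ maximizes $\eta'+B(0,z')$ over $\mathcal X$. We have $B(0,z')=0$ for $|z'|\le3$. For $|z'|>3$,
$$
B(0,z')\le\tfrac12\sup\|P\|\,|z'|^2<K'|z'-\bar z|^2 .
$$
Thus $p^1=(\bar z,H)$, $x^1=\lambda_0p^1$, $y^1=t_1p^1$ and $\beta_1\to0$.

We claim that, for $1\le k\le m$,
$$
\begin{gathered}
z^k\to\bigl(1-(1-\lambda_0)\Pi_k\bigr)\bar z,\qquad \eta^k/H\to\lambda_0\Pi_k,\\
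v^k\to\bar v_k,\qquad \eta(y^k)/H\to t_k,\qquad \beta_k\to\bar a_k(-\nabla\varphi(\bar z),1).
\end{gathered}
$$
This holds for $k=1$. Suppose that it holds up to some $k<m$. The transports take place where $|z|<3$, so $\alpha_k=\beta_k$. By (11), $\mathrm df(y^k)\to(-\nabla\varphi(\bar z),1)$, which gives the claim for $\beta_{k+1}$.

The limit of $J(\cdot\,;v^k,\beta_{k+1})$ is then a positive multiple of
$$
\varphi(z')-\nabla\varphi(\bar z)\cdot z'+B(\bar v_k,z').
$$
Its unique minimizer is $\bar z$, because $\varphi$ is strongly convex, $B\ge0$ and $B(\bar v_k,\bar z)=0$. Hence the minimizers of (10) over $\mathcal X_\infty$ tend to $(\bar z,\varphi(\bar z))$. For large $H$ they belong to $\mathcal X$, so $p^{k+1}\to(\bar z,\varphi(\bar z))$. The geodesics defining $x^{k+1}$ and $y^{k+1}$ are straight segments, and the claim follows for $k+1$.

The last equation in (11) now gives $\beta_{m+1}\to((q,0),\bar a_{m+1})$. For large $m$, it follows that $p^{m+1}\in\operatorname{int}\mathcal S$. Since $\mathcal S$ and $P$ do not depend on $H$, we get $\eta(y^{m+1})/H\to t_{m+1}<\sigma$.

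Thus $\zeta$ does not contribute to $\mathrm df(y^{m+1})$, and $\beta_{m+2}=\beta_{m+1}+\mathcal O(\lambda_m)$. Consequently, $p^{m+2}\in\operatorname{int}\mathcal S$ and
$$
\eta^{m+2}/H\to\lambda_0\Pi_{m+2}\le t_{m+1}<\sigma .
$$
We also obtain
$$
(z^{m+2},\alpha_{m+2})=\bigl(\bar z,(q,0),1\bigr)+\mathcal O(\Pi_m+\lambda_m+1-\bar a_{m+1})+o(1),
$$
with a constant independent of $m$, $\zeta$ and $H$. For large $m$, and then large $H$, this point lies in $\operatorname{int}\mathcal N$. For $1\le k\le m+2$, the horizontal parts $z^k$ are bounded and $\eta^k\to\infty$, so $f(x^k)\to\infty$.

Finally, fix $H$. As $\nabla\to\nabla^0$ and $x^0\to0$, any finite number of iterations converges along a subsequence to iterations for $\nabla^0$ started at $0$, since limits of minimizers are minimizers. We have verified the conclusions for the latter as open conditions. They therefore hold for nearby $\nabla$ and $x^0$. $\square$

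**Lemma 4.6.** If (13) holds at some $k\ge m+2$, then it holds at $k+1$, for every choice of minimizer in Step 2.

*Proof.* Here, $C$ and the constants in $\mathcal O(\cdot)$ do not depend on $k$, $m$, $\zeta$ or $H$. The symbol $o(1)$ denotes a quantity that tends to zero as $\nabla\to\nabla^0$, for fixed $m$ and $H$, uniformly in $k$ and in the state.

Consider the geodesic from $x^k$ to a point $(\pi,\eta')\in\mathcal S\cap\mathcal X$. By (2) and $P\succeq0$, its horizontal velocity is $\pi-z^k+o(1)$, and its vertical velocity is at most $C-\eta^k$. Its height at time $t$ is thus at most $(1-t)\eta^k+tC$, which is at most $\sigma H$ for large $H$.

Applying this to $p^k$, we get $v^k=z^k+\mathcal O(\lambda_k)$ and $\eta(y^k)\le\sigma H$. For large $m$, neither $\zeta$ nor $U$ contributes at $y^k$. Hence
$$
\mathrm df(y^k)=(\nabla\psi(z^k),1)+\mathcal O(\lambda_k+H^{-1/3}),\qquad
\beta_{k+1}=\alpha_k+\mathcal O(\lambda_k).
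$$
In particular, $(v^k,\beta_{k+1})\in\mathcal N'$.

For these data, $p^{k+1}$ is an $o(1)$-minimizer of (10) over $\mathcal X$. The minima over $\mathcal X$ and $\mathcal X_\infty$ coincide, so $p^{k+1}\in\mathcal S$. On $\mathcal S$, replacing $(v^k,\beta_{k+1})$ by $\xi^k=(z^k,\alpha_k)$ changes (10) by $\mathcal O(\lambda_k)$. Therefore, $\pi^{k+1}$ is an $(\mathcal O(\lambda_k)+o(1))$-minimizer of $J(\cdot\,;\xi^k)$. The geodesic estimate, applied to $p^{k+1}$, gives
$$
z^{k+1}=z^k+\lambda_k\bigl(\pi^{k+1}-z^k+o(1)\bigr),\qquad \eta^{k+1}\le\sigma H .
$$

Since $\tau_k,\tau_{k+1}\le\lambda_k$, the geodesic from $y^k$ to $y^{k+1}$ has coordinate length at most $C_H\lambda_k$, with $C_H$ independent of $k$. It lies in $\{|z|<3\}$, where the Christoffel symbols are $o(1)$. Thus $\alpha_{k+1}=\beta_{k+1}+o(1)\lambda_k$. Altogether,
$$
\frac{\xi^{k+1}-\xi^k}{\lambda_k}
=V(\xi^k,\pi^{k+1})+\mathcal O\Bigl(\lambda_k+\Bigl|\frac{\gamma_k}{\lambda_k}-\mu\Bigr|+H^{-1/3}\Bigr)+o(1).
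$$
Choosing $m$, $H$ and $\nabla$ in this order makes $\lambda_k$ and all the errors at most $\varepsilon$. Lemma 4.3 then gives $\xi^{k+1}\in\mathcal N$. $\square$

### 4.4 Realization by a Riemannian metric

Let $\mathbb M^4_\kappa$ be the complete, simply connected four-dimensional manifold of constant curvature $\kappa$. We can now state the main result.

**Theorem 4.7.** Suppose that Assumption 2 holds with $\mu<\infty$. Let $\kappa\in\{-1,0,1\}$ and $D_0>0$. There is a sequence of smooth complete metrics on $\mathbb M^4_\kappa$, equal to the standard metric outside a fixed compact set and converging to it in $C^\infty$, with the following property. For each of these metrics, there are $\mathcal X$ and $f$ such that:

1. Assumption 1 holds, $\operatorname{diam}(\mathcal X)\le D_0$, and $\operatorname{Hess}f$ is positive definite on $\mathcal X$.
2. For every $x^0$ in a nonempty, relatively open subset of $\mathcal X$, and every choice of minimizers in Step 2, Algorithm 1 satisfies
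$$
f(x^k)\ge f(x^0)+\tfrac18\ge f^*+\tfrac18\qquad\text{for all }k\ge1 .
$$

*Proof.* Fix $m$ and $H$ as above, and let $\nabla$ be close to $\nabla^0$. By Lemmas 4.5 and 4.6, the conditions (13) hold for all $k\ge m+2$. For these $k$, the term with $\zeta$ vanishes at $x^k$, and the other terms of $f$ are nonnegative. Hence $f(x^k)\ge\frac12(3/4)^2=9/32$. For $1\le k\le m+2$, we have $f(x^k)>1$. By (12), $f(x^0)\le5/32$ for $x^0$ near $0$. This proves item 2 for $\nabla$. It remains to find suitable Levi-Civita connections close to $\nabla^0$.

Take Fermi coordinates around a totally geodesic hypersurface of $\mathbb M_\kappa^4$, with normal coordinates on the hypersurface, and scale them by a small factor $\ell$. The standard metric becomes
$$
\ell^2\bigl(\mathrm dh^2+c_\kappa(\ell h)^2\,G(\ell z)\bigr),
$$
where $G$ is smooth, $G(0)=I$, and $c_\kappa$ is $\cosh$, $1$ or $\cos$ for $\kappa=-1,0,1$, respectively.

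Let $\chi$ be a smooth cutoff supported in $(-1,1)$ and equal to $1$ near $0$. Add to the metric the horizontal form
$$
-2\ell^2\delta\,h\,\chi(h)\,P(z).
$$
For fixed small $\ell$, this perturbation has a fixed compact support and tends to zero in $C^\infty$ as $\delta\to0$.

Now substitute $h=\delta\eta$. On any fixed compact set of points $(z,\eta)$, and for small $\ell$ and $\delta$, the new metric is
$$
\ell^2(\delta^2\mathrm d\eta^2+A),\qquad A=c_\kappa(\ell\delta\eta)^2G(\ell z)-2\delta^2\eta P(z).
$$
With $i,j,l$ denoting horizontal indices, its only possibly nonzero Christoffel symbols are
$$
\begin{gathered}
\Gamma^\eta_{ij}=-\frac{\partial_\eta A_{ij}}{2\delta^2}=P_{ij}+\mathcal O(\ell^2),\\
\Gamma^i_{\eta j}=\tfrac12(A^{-1}\partial_\eta A)_{ij}=\mathcal O(\delta^2),\qquad
\Gamma^i_{jl}=\mathcal O(\ell+\delta^2).
\end{gathered}
$$
The first two estimates use $c_\kappa'(0)=0$. The same estimates hold for all derivatives. Hence the Levi-Civita connection tends to $\nabla^0$ as $(\ell,\delta)\to(0,0)$.

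Fix a sufficiently small $\ell$, and let $\delta\to0$. The geodesics of Lemma 4.4 have Riemannian length $\mathcal O(\ell)$, which we may assume is less than $\min\{1,D_0\}$. For small $\delta$, the exponential maps at points of $\mathcal X$ are embeddings on the closed unit ball, because this holds for the standard metric and is an open condition. These geodesics are therefore the unique minimizing ones, and the inverse exponential map used above is the Riemannian logarithm. After extending $f$ from a neighborhood of $\mathcal X$ by a cutoff, Lemma 4.4 gives item 1. $\square$

*Remark.* On each of these problems, the basic CG method with step size $2/(k+2)$ has rate $\mathcal O(1/k)$; see [6] and [7, Theorem 4.4], whose proof uses convexity only on $\mathcal X$. For $\kappa=-1$ and small $\delta$, the manifold is a Hadamard manifold. For $\kappa=0$, all the points $x^k$ and $y^k$ lie in the region $\{|z|<3\}$, where the metric is exactly Euclidean. The momentum is then an ordinary average of gradients, and the failure comes from the subproblem alone. Note that $\mathcal X$ and $f$ change with the metric: the set $\mathcal X$ becomes thinner as $\delta\to0$.

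## 5 Convergence analysis

We now show that Theorem 4.7 needs both the perturbation of the metric and the condition $\mu<\infty$. In this section, the constants in $\mathcal O(\cdot)$ may depend on the problem, but not on $k$.

Since $\operatorname{dist}(x^k,y^k)\le\lambda_kD$, smoothness gives
$$
f(x^{k+1})=f(x^k)+\lambda_k\langle\operatorname{grad}f(y^k),\operatorname{Log}_{y^k}p^{k+1}\rangle+\mathcal O(\lambda_k^2). \tag{14}
$$
Moreover, $\{\beta_k\}$ is bounded, and $\operatorname{dist}(y^k,y^{k+1})\le3\lambda_kD$.

### 5.1 Analysis with constant curvature

The next proof adapts the Euclidean gap argument of [3, 4]. An additional energy term absorbs the errors due to curvature.

**Theorem 5.1.** Suppose that Assumption 1 holds, that $\mathcal M$ has constant sectional curvature $\kappa$, and that $\nu:=|\kappa|D^2\le1/14$. Then Algorithm 1 with $\lambda_k=\gamma_k=\tau_k=2/(k+3)$ satisfies $f(x^k)-f^*=\mathcal O(1/k)$.

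*Proof.* Define
$$
A_k(u)=-\langle\beta_{k+1},\operatorname{Log}_{y^k}u\rangle,\qquad
G_k=A_k(p^{k+1}),\qquad W_k=A_k(x^*),\qquad \Delta_k=f(x^{k+1})-f^* .
$$
Then $G_k=\max_{\mathcal X}A_k\ge\max\{0,W_k\}$. Write $\lambda=\lambda_k$, so that $\lambda_{k\pm1}=\lambda+\mathcal O(\lambda^2)$. Since $A_{k\pm1}=A_k+\mathcal O(\lambda)$ uniformly on $\mathcal X$,
$$
A_k(p^k)=G_k+\mathcal O(\lambda),\qquad A_k(p^{k+2})=G_k+\mathcal O(\lambda). \tag{15}
$$
Let $d=\operatorname{Log}_{y^k}y^{k+1}$. In normal coordinates at $y^k$, the updates give
$$
d=\lambda\bigl(2\operatorname{Log}_{y^k}p^{k+1}-\operatorname{Log}_{y^k}p^k\bigr)+\mathcal O(\lambda^2).
$$
Thus $\langle\beta_{k+1},d\rangle=-\lambda G_k+\mathcal O(\lambda^2)$ by (15).

For $u\in\mathcal X$, write $\operatorname{Log}_{y^k}u=re$ with $r\ge0$ and $\|e\|=1$. In constant curvature, the covariant derivative of $y\mapsto-\operatorname{Log}_yu$ in the direction $d$ is
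$$
d+(c-1)\bigl(d-\langle e,d\rangle e\bigr).
$$
Here $c=t\cot t$ if $\kappa\ge0$ and $c=t\coth t$ if $\kappa<0$, with $t=r\sqrt{|\kappa|}$ and $c=1$ at $t=0$. We have $|c-1|\le|\kappa|r^2/2$, $r|\langle\beta_{k+1},e\rangle|=|A_k(u)|$ and $\|d\|\le3\lambda D$. Therefore,
$$
\begin{gathered}
A_{k+1}(u)=(1-\lambda)A_k(u)-\lambda G_k-\lambda\langle\operatorname{grad}f(y^{k+1}),\operatorname{Log}_{y^{k+1}}u\rangle+r_k(u),\\
|r_k(u)|\le\tfrac{\nu}{2}\lambda\bigl(G_k+3|A_k(u)|\bigr)+\mathcal O(\lambda^2).
\end{gathered}\tag{16}
$$

Put $\mathcal E_k=\Delta_k+G_k$. Taking $u=p^{k+2}$ in (16), and using (14) and (15), we obtain
$$
\mathcal E_{k+1}\le\mathcal E_k-2(1-\nu)\lambda G_k+\mathcal O(\lambda^2). \tag{17}
$$
Taking $u=x^*$ and using the convexity of $f$, we obtain
$$
W_{k+1}\ge(1-\lambda)W_k-\lambda G_k+\lambda\Delta_k-\tfrac\nu2\lambda\bigl(G_k+3|W_k|\bigr)-\mathcal O(\lambda^2).
$$
Let $\mathcal F_k=\mathcal E_k-W_k$. Then $\mathcal F_k\ge\Delta_k\ge0$ and $|W_k|\le G_k+\mathcal F_k$. Subtracting the last inequality from (17) yields
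$$
\mathcal F_{k+1}\le\mathcal F_k-\bigl(1-\tfrac32\nu\bigr)\lambda\mathcal F_k+4\nu\lambda G_k+\mathcal O(\lambda^2).
$$

Now set $\Psi_k=\mathcal F_k+\mathcal E_k/3$, so that $\Delta_k\le\Psi_k\le\frac43\mathcal F_k+\frac13G_k$. Since $\nu\le1/14$,
$$
\begin{aligned}
\Psi_{k+1}&\le\Psi_k-\lambda\Bigl[\bigl(1-\tfrac32\nu\bigr)\mathcal F_k+\bigl(\tfrac23-\tfrac{14}3\nu\bigr)G_k\Bigr]+\mathcal O(\lambda^2)\\
&\le\Psi_k-\lambda\bigl[\tfrac89\mathcal F_k+\tfrac29G_k\bigr]+\mathcal O(\lambda^2)\\
&\le\Bigl(1-\frac{4}{3(k+3)}\Bigr)\Psi_k+\frac{C}{(k+3)^2}
\end{aligned}
$$
for some $C$ and all $k\ge1$. By induction, $\Psi_k\le\max\{3C,4\Psi_1\}/(k+3)$. $\square$

### 5.2 Analysis with short memory

The condition $\mu=\infty$ means that the momentum forgets old gradients before the iterates have moved appreciably.

**Theorem 5.2.** Suppose that Assumption 2 holds. Then the following statements are equivalent.

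1. For every problem satisfying Assumption 1, every initial point and every choice of minimizers, Algorithm 1 satisfies $f(x^k)\to f^*$.
2. $\mu=\infty$.

*Proof.* By Theorem 4.7, the first statement implies the second.

Assume that $\mu=\infty$, and let $u_k=\|\beta_{k+1}-\operatorname{grad}f(y^k)\|$. If $L$ bounds $\|\operatorname{Hess}f\|$ on $\mathcal X$, then
$$
u_k\le(1-\gamma_k)u_{k-1}+3LD\lambda_{k-1}.
$$
In $\lambda_{k-1}=\lambda_k+(\lambda_{k-1}-\lambda_k)$, the first term is $o(\gamma_k)$ and the second is summable. Since $\sum\gamma_k=\infty$, Lemma 2.1 gives $u_k\to0$.

By the optimality of $p^{k+1}$ and the convexity of $f$,
$$
\begin{aligned}
\langle\operatorname{grad}f(y^k),\operatorname{Log}_{y^k}p^{k+1}\rangle
&\le\langle\operatorname{grad}f(y^k),\operatorname{Log}_{y^k}x^*\rangle+2Du_k\\
&\le f^*-f(y^k)+2Du_k .
\end{aligned}
$$
Together with (14), this gives $f(x^{k+1})-f^*\le(1-\lambda_k)(f(x^k)-f^*)+o(\lambda_k)$. A second application of Lemma 2.1 completes the proof. $\square$

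## 6 Conclusion and future works

We showed that the $\mathcal O(1/k)$ guarantee of the Riemannian CG method does not carry over to the accelerated method of [7] with diminishing step sizes. With parameters $2/(k+3)$, that rate holds on small convex sets in constant curvature. After an arbitrarily small perturbation of the metric, however, there are strongly convex problems on which the method does not converge. Within Assumption 2, convergence on all manifolds holds exactly when $\gamma_k/\lambda_k\to\infty$.

Our example uses four dimensions and a specially constructed metric. It remains to decide whether the method can fail in dimensions two and three, or on the Stiefel manifold and the manifold of positive definite matrices with their usual metrics. The accelerated method with the Armijo and adaptive step sizes also remains to be analyzed.
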